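# A Sharp Sparsity Threshold for Support Recovery in Multidimensional Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a finite subset of $\mathbb R^d$ from its pairwise differences, given without multiplicities. This is the support recovery stage of sparse phase retrieval. For a Gaussian point process with about $s$ points, discretized at resolution $1/n$, Novikov and White gave a recovery guarantee when $d\ge2$ and $s=n^{d\theta}$ with $\theta<1/2$. They left open whether this exponent is sharp. We determine the threshold for their model in every dimension $d\ge1$. It is $s_*=c_d\,n^{2d/3}(\ln n)^{-(d+4)/6}$, with an explicit constant $c_d$. For $s\le(1-\varepsilon)s_*$, a deterministic algorithm recovers the set with high probability in nearly linear time. For $s\ge(1+\varepsilon)s_*$, every estimator fails with high probability. For $2/3<\theta<1$, the same algorithm recovers all points outside a ball of radius $\sqrt{4-2/\theta}-1+o(1)$, and this radius is optimal when $d\ge2$.

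## I. Introduction

A detector in a diffraction experiment records the intensity of a wave and loses its phase. The resulting *phase retrieval* problem asks for a signal $\mathbf x$ given the squared magnitudes $|\mathbf F\mathbf x|^2$ of its Fourier transform [1]. The established methods include alternating projections [2], semidefinite relaxation [3] and, for sparse signals, greedy search [4]. This paper concerns methods that first locate the support of $\mathbf x$.

### A. The combinatorial approach

After zero padding, the Fourier magnitudes determine the autocorrelation of $\mathbf x$. If $\mathbf x$ has support $V$ and generic nonzero values, its autocorrelation has support
$$\operatorname{diff}(V)=\{v-v':v,v'\in V\}.$$
Two sets are *equivalent*, written $V\sim V'$, if $V'=\pm V+a$ for some vector $a$. Equivalent sets have the same difference set.

**Definition 1 (Support recovery).** Given the set $W=\operatorname{diff}(V)$, find a set equivalent to $V$.

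### B. Related work for the combinatorial problem

When multiplicities are known and $d=1$, this is the turnpike problem; see [5], [6]. Uniqueness results and a greedy algorithm for sets without repeated differences appear in [7], [8].

Without multiplicities, Jaganathan, Oymak and Hassibi [9, Theorem III.2] recover a uniformly random subset of $\{0,\dots,n-1\}$ of size $O(n^{1/2-\varepsilon})$. Their algorithm, TSPR, takes $O(k^4)$ time to find a support of size $k$. The work closest to ours is that of Novikov and White [10]. Their algorithm, MISTR, combines intersection steps taken in several directions. Their main theorem states that it recovers a discretized Gaussian point process when $d\ge2$ and $s=n^{d\theta}$ with $\theta<1/2$. They also observed recovery in experiments at $\theta=0.55$ and raised the question of sharpness. We know of no later improvement for this model.

There is a natural reason for the exponent $1/2$. Beyond it, the difference set of a uniformly random set contains almost every possible difference [11].

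### C. Our contribution and organization of paper

For a Gaussian set, only the central part of $W$ fills up when $\theta$ passes $1/2$. The rest of $W$ determines $V$ until the sparsity reaches
$$s_*=\left(\frac{2\zeta(3)(2\pi)^d}{\Gamma(d/2)}\right)^{1/3}\frac{n^{2d/3}}{\left(\tfrac{2d}{3}\ln n\right)^{(d+4)/6}},\tag{1}$$
where $\zeta(3)=\sum_{j\ge1}j^{-3}$. We give a nearly linear time algorithm that succeeds up to $(1-\varepsilon)s_*$, and we prove that no method succeeds beyond $(1+\varepsilon)s_*$. This raises the exponent of [10] from $1/2$ to its optimal value $2/3$, and also identifies the logarithmic factor and the leading constant.

Several ingredients come from earlier work:

- Intersecting translates of $W$, and obtaining the first translate from the two largest differences, are ideas from [9]. So is the certification of points through uniquely explained differences, which is the "graph step" of that paper.
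- The use of extreme points in many directions comes from [10].
- Elimination followed by certification parallels the COMP and DD algorithms of group testing [12]. Our lower bound parallels the masked defective items studied there.

What we add is a way to identify the outer points of $V$ when the center of $W$ is full. We also prove matching upper and lower estimates of what those points reveal about the center of $V$.

Section II gives the algorithm. Section III states the results and the main lemmas, and Section IV discusses their scope. The appendix contains all proofs.

## II. Algorithm

### A. Notation and setting

Fix $d\ge1$. Let $\mathbb Z_n^d=(\frac1n\mathbb Z)^d$ and $N=n^d$. The unknown set is $V\subseteq\mathbb Z_n^d$, and $k=|V|$, $W=\operatorname{diff}(V)$, $\kappa=|W|$. We write $B(r)$ for the closed Euclidean ball of radius $r$ about the origin and $v^{(1)}$ for the first coordinate of $v$. Vectors are ordered lexicographically.

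### B. The SHARC algorithm

We call the algorithm SHARC (SHell-Anchored Recovery with Certification). It does not need to know $k$ or $s$. If a step cannot be carried out, it reports failure.

**Algorithm 1: SHARC.** *Input:* $W$ and an integer $m\ge2$.

1. *Seed step.* Let $w_0>w_1$ be the two largest elements of $W$, and put $f=w_0-w_1$. Let $A^+$ consist of the $m$ largest elements of $W\cap(W+f)$. Let $f'$ be the largest element of $A^+$ minus the second largest. Let $A^-$ consist of the vectors $w_0-w$, where $w$ runs over the $m$ largest elements of $W\cap(W+f')$.
2. *First intersection.* Compute $U^1=\bigcap_{a\in A^+\cup A^-}(W+a)$.
3. *Second intersection.* Let $c$ be the center of the axis-parallel bounding box of $U^1$. Let $A^\circ$ consist of $m$ points of $U^1$ farthest from $c$, with ties broken arbitrarily. Put $A=A^+\cup A^-\cup A^\circ$ and $U^2=\bigcap_{a\in A}(W+a)$.
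4. *Certification.* Return
$$\widehat V=\{x\in U^2:\ x-a\notin\operatorname{diff}(U^2\setminus\{x\})\text{ for some }a\in A\setminus\{x\}\}.$$

### C. Intersection and certification steps

We call the points of $A^+\cup A^-$ *seeds* and the points of $A$ *anchors*. Suppose that $A\subseteq V$. Then
$$\widehat V\subseteq V\subseteq U^2\subseteq U^1.\tag{2}$$
Indeed, $V\subseteq W+a$ for each $a\in V$. Also, a point $x\in U^2\setminus V$ is never certified, because $x-A\subseteq W\subseteq\operatorname{diff}(U^2\setminus\{x\})$.

**Definition 2 (Witness).** A point $y\in V\setminus\{x\}$ is a *witness* for $x\in\mathbb Z_n^d$ if $x-y\notin\operatorname{diff}(V\setminus\{x\})$.

If $x\notin V$, a witness among the anchors removes $x$ from $U^2$. If $x\in V$, such a witness $y$ certifies $x$ unless $x-y$ has a representation that uses a point of $U^2\setminus V$.

### D. Time complexity

We count arithmetic operations and comparisons. Steps 1–3 take $O((m+\log\kappa)\kappa)$ time, by sorting $W$ once and then merging sorted lists.

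For step 4, compute the number $\operatorname{mult}(w)$ of ordered pairs in $U^2$ with difference $w$. Use sorting or a fast Fourier transform on the bounding box, whichever is cheaper. The condition in step 4 is then
$$\operatorname{mult}(x-a)=\mathbf 1[a\in U^2]+\mathbf 1[2x-a\in U^2].$$
For each $a$, it can be tested for all $x$ by merging sorted lists.

In the model below, with high probability, all these lists lie in a bounded region and so have length $O(N)$. Moreover, $U^2=V$ when $\theta<2/3$ (Appendix, part F), and $k^2\ge N$ when $\theta\ge2/3$. For the choices of $m$ in our theorems, the total time is therefore
$$O\big((m+\log n)\min\{k^2,n^d\}\big).\tag{3}$$
Summing the estimate of Lemma 6 over $\|w\|\le(\ln s)^{-1/2}$ gives $\mathbb E\kappa=\Omega(\min\{s^2,N(\ln s)^{-d/2}\})$. Thus (3) is within a polylogarithmic factor of the expected input size.

## III. Theoretical Results

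### A. Probabilistic setting

We use the model of [10]. Throughout,
$$s=N^{\theta+o(1)}\ \text{ for a fixed }\theta\in(0,1),\qquad L=\ln s,$$
and "w.h.p." means with probability tending to $1$ as $n\to\infty$.

Let $\Phi_s$ be the Gaussian measure with density $\phi(u)=(L/\pi)^{d/2}e^{-L\|u\|^2}$. The set $V$ is obtained by rounding a Poisson process of intensity $s\Phi_s$ to $\mathbb Z_n^d$. Equivalently, each grid point $x$ belongs to $V$ independently with probability
$$p(x)=1-\exp\big(-s\Phi_s(P_n(x))\big),$$
where $P_n(x)$ is the cube of side $1/n$ centered at $x$. The outermost points of $V$ have norm close to $1$.

The expected number of representations of a nonzero difference $w$ is approximately
$$\mu(w)=\frac{s^2}{N}\Big(\frac L{2\pi}\Big)^{d/2}e^{-L\|w\|^2/2}.$$
For bounded $w$,
$$\mu(w)=N^{2\theta-1-\theta\|w\|^2/2+o(1)}.\tag{4}$$
Hence $W$ is full inside, and sparse outside, the radius
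$$R=\sqrt{\max\{0,\,4-2/\theta\}}<\sqrt2 .$$
We have $R=1$ exactly when $\theta=2/3$. The finer parameter that governs this case is
$$\lambda=\frac{2\zeta(3)(2\pi)^d}{\Gamma(d/2)}\cdot\frac{N^2}{s^3L^{d/2+2}}.$$
If $\theta=2/3$, then $\lambda=(1+o(1))(s_*/s)^3$. If $\theta<2/3$ then $\lambda\to\infty$, and if $\theta>2/3$ then $\lambda\to0$.

### B. Main results

**Theorem 1.** *Let $d\ge1$, fix $\varepsilon\in(0,1)$, and let $s_*$ be given by (1).*

*(a) If $s\le(1-\varepsilon)s_*$, then w.h.p. SHARC with $m=\lceil\ln^2n\rceil$ returns a set equivalent to $V$, in time $O(\min\{k^2,n^d\}\log^2k)$. If $\theta<2/3$, a constant $m=m(\theta)$ suffices, and the time is $O(\min\{k^2,n^d\}\log k)$.*

*(b) If $s\ge(1+\varepsilon)s_*$, then every estimator based on $W$, $n$ and $s$ returns a set equivalent to $V$ with probability $o(1)$. The estimator may be randomized and may use unlimited time.*

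The analysis starts with the outer points. Put $\delta=L^{-1/2}$ and define the *shell*
$$S=\{v\in V:\|v\|\ge1-5\delta\}.$$
For $2\le m\le\lceil\ln^2n\rceil$, call $S$ *regular* if the following conditions hold.

- **(R1)** $S\subseteq B(1+\delta)$ and $|S|\le e^{11\sqrt L}=N^{o(1)}$.
- **(R2)** At least $m$ points of $S$ have $v^{(1)}\ge1-\delta$, and at least $m$ have $v^{(1)}\le-1+\delta$.
- **(R3)** Any two triples of points of $S$ with the same sum are equal as multisets.

Condition (R3) implies the same property for pairs.

**Lemma 1.** *W.h.p. $S$ is regular. In that case, there is a map $u\mapsto\pm u+a$ that takes $A^+$ and $A^-$, in some order, to the $m$ largest and the $m$ smallest points of $V$.*

Since $W=-W$, steps 2–4 commute with applying such a map to the seeds. We therefore assume from now on that the seeds are these $2m$ points of $V$.

Next, put
$$t(u)=\sqrt\lambda\,\mu(u),\qquad Y_K=\{v\in V:1/K\le t(v)\le K\}.$$
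For fixed $K$ and large $n$ we have $Y_K\subseteq S$, by (6) below. Let $\sigma$ be the uniform probability measure on $\mathbb S^{d-1}$.

**Lemma 2.** *Fix $K\ge2$.*

*(i) For every continuous function $\psi$ on $[1/K,K]\times\mathbb S^{d-1}$, we have the convergence in probability*
$$\frac1L\sum_{y\in Y_K}\psi\Big(t(y),\frac y{\|y\|}\Big)\longrightarrow\frac1{\zeta(3)}\int_{\mathbb S^{d-1}}\int_{1/K}^K\psi(t,\xi)\,t\,dt\,d\sigma(\xi).$$

*(ii) For each $\eta>0$ there is $\beta>0$ such that, w.h.p., every unit vector is within distance $\eta$ of at least $\beta L$ points of $Y_2$.*

*(iii) W.h.p. the bounding box of $V$ is within $o(1)$ of $[-1,1]^d$, and the $\lceil\ln^2n\rceil$ points of $V$ farthest from its center include $Y_K$.*

The next lemma supplies witnesses whenever differences longer than $R$ are available. Together with Lemma 1, it settles the case $\theta<2/3$.

**Lemma 3.** *For each $\eta>0$ there is a constant $m_0=m_0(\theta,\eta)$ such that the following holds w.h.p. For every grid point $x\in B(4)$, any $m_0$ points of $S$ at distance at least $R+\eta$ from $x$ include a witness for $x$.*

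When $\theta=2/3$, a point near the origin has no such anchors. An anchor $y$ then fails to witness it with probability about $1-e^{-\mu(y)}$. The product of these probabilities over the outer points is $s^{-\lambda+o(1)}$ when $\lambda$ is bounded. Since $s^{1-o(1)}$ points of $V$ lie very near the origin, the transition should occur at $\lambda=1$. The next two lemmas make this precise. Define the event
$$\mathfrak F(x,Y,Z)=\big\{x-Y\subseteq\operatorname{diff}\big((V\cup Z)\setminus\{x\}\big)\big\}.$$
For $Z=\emptyset$, this event says that $Y$ contains no witness for $x$.

**Lemma 4.** *Let $\theta=2/3$ and $1<\gamma<\min\{2,\liminf\lambda\}$. There is a constant $K$ such that, w.h.p., $S$ satisfies*
$$\mathbb P\big(\mathfrak F(x,Y_K,Z)\mid S\big)\le s^{-\gamma}$$
*for every grid point $x\in B(1/2)$ and every set $Z$ of at most two grid points.*

**Lemma 5.** *(a) If $\limsup\lambda<1$, then w.h.p. some $x\in V$ satisfies $\operatorname{diff}(V\setminus\{x\})=W$.*

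*(b) If $\limsup\lambda<3/2$, then w.h.p. some grid point $x\notin V$ satisfies $\operatorname{diff}(V\cup\{x\})=W$.*

Lemmas 1–4 lead to Theorem 1(a), and Lemma 5(a) leads to Theorem 1(b).

### C. Variations on Theorem 1

Intersection steps alone cannot reach $s_*$, even if every point of $V$ is supplied as an anchor.

**Theorem 2.** *Let $\overline V=\bigcap_{v\in V}(W+v)$ and fix $\varepsilon\in(0,1)$. If $s\le(1-\varepsilon)(2/3)^{1/3}s_*$, then $\overline V=V$ w.h.p. If $s\ge(1+\varepsilon)(2/3)^{1/3}s_*$, then $\overline V\ne V$ w.h.p.*

Thus, between $(2/3)^{1/3}s_*$ and $s_*$, inequivalent sets share the difference set $W$, but certification still selects the true one.

Beyond the exponent $2/3$, the outer part of $V$ remains recoverable.

**Theorem 3.** *Let $2/3<\theta<1$ and $r_\theta=\sqrt{4-2/\theta}-1$, and fix $0<\eta<r_\theta$.*

*(a) W.h.p. SHARC with $m=\lceil\ln^2n\rceil$ returns, up to equivalence, a set $\widehat V$ with $V\setminus B(r_\theta+\eta)\subseteq\widehat V\subseteq V$.*

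*(b) If $d\ge2$, then w.h.p. every $V'\subseteq\mathbb Z_n^d$ that agrees with $V$ outside $B(r_\theta-\eta)$ has $\operatorname{diff}(V')=W$.*

## IV. Discussion

For $\theta<1/2$, Theorem 1 matches the $O(k^2\log k)$ running time reported for MISTR. It extends that bound to all $\theta<2/3$ and to $d=1$, without random projections or a tree search. The experiments of [10] at $\theta=0.55$ lie in the range that we prove recoverable, although we do not analyze MISTR itself.

The gain over the exponent $1/2$ comes from the Gaussian profile, and we do not claim it for uniform supports. The impossibility results concern the set $W$; the values of the autocorrelation may carry more information. All our results are asymptotic and noiseless, and we report no simulations.

## V. Conclusion

Exact recovery of a discretized Gaussian point process from its difference set has the sharp threshold (1), and a deterministic nearly linear time algorithm attains it. The behavior inside the window $s=(1+o(1))s_*$ and the effect of noise remain open.

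## Appendix: Proofs

### A. Preliminaries

We use three standard inequalities for a random subset $X$ of a finite set whose elements are included independently.

- **Harris [13].** If the events $E_i$ are all increasing or all decreasing, then $\mathbb P(\bigcap_i E_i)\ge\prod_i\mathbb P(E_i)$.
- **Janson [14].** The probability that $X$ contains none of the sets $I_i$ is at most $e^{-\nu+\Delta}$. Here $\nu=\sum_i\mathbb P(I_i\subseteq X)$, and $\Delta$ is the sum of $\mathbb P(I_i\cup I_j\subseteq X)$ over $i<j$ with $I_i\cap I_j\ne\emptyset$.
- **BK [15].** If the $E_i$ are increasing, the probability that $X$ has pairwise disjoint subsets $X_i\in E_i$ is at most $\prod_i\mathbb P(E_i)$.

Gaussian tail estimates give, uniformly for $1/2\le r\le3$,
$$s\Phi_s(\|u\|\ge r),\quad s\Phi_s(u^{(1)}\ge r)\ =\ \exp\big(L(1-r^2)+O(\ln L)\big).\tag{5}$$
In particular, $V\subseteq B(2)$ w.h.p. We therefore set $p(x)=0$ outside $B(2)$, which changes the law of $V$ by $o(1)$ in total variation. Put
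$$\rho=\max_xp(x)=N^{\theta-1+o(1)}.$$
Across a pixel centered in $B(2)$, the functions $\phi$, $\mu$ and $t$ vary by a factor $1+O(L/n)$. Also, $p(x)=(1+o(1))s\phi(x)/N$ uniformly on $B(2)$.

The definitions give
$$t(u)^2=\frac{2\zeta(3)}{\Gamma(d/2)}L^{d/2-2}e^{L(1-\|u\|^2)}.\tag{6}$$
Hence $t(u)=O(L^2)$ implies $\|u\|\ge1-O(\ln L/L)$. For fixed $K$, the points of $Y_K$ have norm $1+O(\ln L/L)$.

By (6), $s\phi(u)=L^2t(u)^2/(\zeta(3)|\mathbb S^{d-1}|)$, where $|\mathbb S^{d-1}|=2\pi^{d/2}/\Gamma(d/2)$. With $r=\|u\|$ we also have $|dt|=Lrt\,dr$. In the coordinates $t=t(u)$ and $\xi=u/\|u\|$, it follows that
$$s\phi(u)\,du=\frac L{\zeta(3)}\|u\|^{d-2}\,t\,dt\,d\sigma(\xi).\tag{7}$$

Finally, let $g(\tau)=-\ln(1-e^{-\tau})=\sum_{j\ge1}e^{-j\tau}/j$ for $\tau>0$. This function is decreasing, and for $a>0$,
$$\int_0^\infty g(at)\,t\,dt=\frac{\zeta(3)}{a^2},\qquad\int_0^\infty g(at)^2\,t\,dt=O(a^{-2}).\tag{8}$$

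### B. Proof of Lemma 1

*Regularity.* By (5), the expected number of points outside $B(1+\delta)$ is at most $e^{-2\sqrt L+O(\ln L)}$, and $\mathbb E|S|\le e^{10\sqrt L+O(\ln L)}$. Markov's inequality gives (R1). Each count in (R2) is a sum of independent indicators with mean $e^{2\sqrt L+O(\ln L)}\gg m$. Chebyshev's inequality gives (R2).

After cancellation, a violation of (R3) yields a relation $\sum_{i=1}^jc_iu_i=0$. Here $2\le j\le6$, the points $u_i\in S$ are distinct, and the $c_i$ are integers with $0<|c_i|\le3$. The last point is determined by the others. The expected number of such relations is therefore $O(\rho(1+\mathbb E|S|)^5)=o(1)$.

*The seeds.* Let $a_0>a_1>\cdots$ and $b_0<b_1<\cdots$ list $V$ in decreasing and increasing order. Then $w_0=a_0-b_0$, and $w_1$ is $a_0-b_1$ or $a_1-b_0$. Regularity is preserved under $V\mapsto-V$, so we may assume that $w_1=a_0-b_1$. Then $f=b_1-b_0$ and $0\le f^{(1)}\le2\delta$.

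Each $a_i-b_0$ lies in $W\cap(W+f)$. Conversely, let $w\in W\cap(W+f)$ satisfy $w\ge a_{m-1}-b_0$. Write $w=a-b$ and $w-f=a'-b'$ with $a,b,a',b'\in V$. Both vectors have first coordinate at least $2-4\delta$. By (R1), the first coordinates of $a,a'$ are at least $1-5\delta$, and those of $b,b'$ are at most $-1+5\delta$. So all four points lie in $S$, and
$$a+b_0+b'=a'+b+b_1.$$
By (R3) and the signs of the first coordinates, $\{b_0,b'\}=\{b,b_1\}$. Since $b_0\ne b_1$, we get $b=b_0$. Thus $A^+=\{a_i-b_0:i<m\}$ and $f'=a_0-a_1$.

The same argument applied to $-V$ shows that the $m$ largest elements of $W\cap(W+f')$ are $a_0-b_i$ for $i<m$. Hence $A^-=\{b_i-b_0:i<m\}$. ∎

### C. Proof of Lemma 2

(i) By (7), the mean of the left side tends to the right side. By independence, its variance is $O(1/L)$.

(ii) Take a finite $\eta/3$-net of the sphere. For each net point, apply (i) with $K=2$ to a nonzero continuous function $0\le\psi(\xi)\le1$ supported within distance $\eta/3$ of that point. The claim follows because the points of $Y_2$ have norm $1+o(1)$.

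(iii) Define $r_0$ by $s\Phi_s(u^{(1)}\ge r_0)=1$, so that $r_0\to1$. Put $\omega=\ln\ln L$. For $r$ near $1$,
$$\Phi_s(u^{(1)}\ge r)=(1+o(1))\frac{e^{-Lr^2}}{2r\sqrt{\pi L}}.$$
Therefore $s\Phi_s(u^{(1)}\ge r_0\pm\omega/L)=e^{\mp(2+o(1))\omega}$. It follows that, w.h.p., the maximum and minimum of each coordinate over $V$ are $\pm r_0+O(\omega/L)$. In particular, the center $c$ of the bounding box has norm $O(\omega/L)$.

Suppose that $v\in V$ is at least as far from $c$ as some $y\in Y_K$. Then $\|v\|\ge\|y\|-2\|c\|$, so $t(v)\le Ke^{O(\omega)}$. By (7), the expected number of points of $V$ satisfying this last inequality is at most $L(\ln L)^{O(1)}=o(\ln^2n)$. Markov's inequality completes the proof. ∎

### D. Technical lemmas

For a deterministic set $D\subseteq\mathbb Z_n^d$ and a nonzero grid vector $w$, put
$$\nu_D(w)=\sum_{u:\ u,\,u+w\in D}p(u)p(u+w),\qquad q_D(w)=\mathbb P\big(w\in\operatorname{diff}(V\cap D)\big).$$
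Write $q$ for $q_D$ when $D=\mathbb Z_n^d$, and let
$$D_0=\{u\in\mathbb Z_n^d:L^{-2}<\|u\|\le0.9\}.$$
The estimates below are uniform over all sets and vectors satisfying their hypotheses, once the $o(1)$ terms in those hypotheses are fixed.

**Lemma 6.** *We have $1-q_D(w)=\exp(-(1+O(\rho))\nu_D(w))$ and $\nu_D(w)\le(1+o(1))\mu(w)$. If $\|w\|\le3/2$, then $\nu_{D_0}(w)=(1+o(1))\mu(w)$.*

*Proof.* Harris's inequality gives
$$1-q_D(w)\ge\prod_{u:\ u,\,u+w\in D}\big(1-p(u)p(u+w)\big)\ge e^{-\nu_D(w)/(1-\rho^2)}.$$
Two distinct pairs of the form $\{u,u+w\}$ meet only if their union has the form $\{u,u+w,u+2w\}$. So Janson's inequality applies with $\Delta\le\rho\nu_D(w)$. This proves the first claim.

If $u,u+w\in B(2)$, then
$$p(u)p(u+w)=(1+o(1))\frac{s^2}N\int_{P_n(u)}\phi(z)\phi(z+w)\,dz,$$
and otherwise the product is zero. The function $(s^2/N)\phi(z)\phi(z+w)$ equals $\mu(w)$ times the density of $\mathcal N(-w/2,I/(4L))$. Summing over $u$ gives the upper bound on $\nu_D$.

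Now let $\|w\|\le3/2$. With probability $1-o(1)$, uniformly in $w$, a sample $z$ from this Gaussian has both $\|z\|$ and $\|z+w\|$ in $(2L^{-2},0.8)$. This gives the last claim. ∎

**Lemma 7.** *There is a constant $J=J(\theta)$ with the following property. Let $T$ be a set of at most $N^{o(1)}$ grid vectors with $T\cap(-T)=\emptyset$ and $\mu\le N^{o(1)}$ on $T$. Put $Q(T')=\prod_{w\in T'}q_D(w)$. Then*
$$Q(T)\le\mathbb P\big(T\subseteq\operatorname{diff}(V\cap D)\big)\le Q(T)+\rho N^{o(1)}\max_{T'}Q(T')+N^{-3},$$
*where the maximum is over subsets $T'\subseteq T$ with $|T\setminus T'|\le J$.*

*Proof.* The lower bound is Harris's inequality. For the upper bound, form a graph $\mathcal H$ on $V\cap D$ by joining two points when their difference lies in $\pm T$. Each edge has a unique label in $T$. Call an edge *isolated* if it meets no other edge.

Fix a forest with $i$ vertices and $b$ components, each having at least three vertices. There are at most $(2|T|)^i$ ways to prescribe its edge differences. Once they are prescribed, each component is determined by the position of one vertex. Summing over this position, the endpoints of one edge contribute at most $\max_T\nu_D\le N^{o(1)}$, and each further vertex contributes at most $\rho$. Since $b\le i/3$, the expected number of copies of the forest in $\mathcal H$ is at most
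$$N^{o(1)}\rho^{\,i-2b}\le N^{o(1)}\rho^{\,i/3}.\tag{9}$$
In particular, the event $\mathcal C$ that $\mathcal H$ contains a two-edge path has probability at most $\rho N^{o(1)}$.

Fix an integer $j>9/(1-\theta)$ and put $J=j^2$. Suppose that more than $J$ edges are not isolated. Then the components with at least three vertices contain at least $j$ vertices in total. Taking their spanning trees one at a time, and trimming the last, gives a forest as above with $j$, $j+1$ or $j+2$ vertices. By (9), this event has probability at most $N^{-3}$.

Suppose instead that at most $J$ edges are not isolated, and that $T\subseteq\operatorname{diff}(V\cap D)$. Let $T'$ be the set of labels of isolated edges. Then $|T\setminus T'|\le J$, and the events $\{w\in\operatorname{diff}(V\cap D)\}$ for $w\in T'$ occur on disjoint vertex sets. If $T'\ne T$, then $\mathcal C$ also occurs on a vertex set disjoint from these.

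By the BK inequality, the case $T'=T$ has probability at most $Q(T)$. Each other choice of $T'$ has probability at most $\mathbb P(\mathcal C)Q(T')$. There are at most $(|T|+1)^J=N^{o(1)}$ choices. ∎

**Lemma 8.** *There is a constant $J'=J'(\theta)$ with the following property. Condition on a regular shell $S$. Let $x$ be a grid point and $Z$ a set of at most two grid points. Let $Y\subseteq S\setminus\{x\}$ satisfy $\mu(x-y)\le L$ for all $y\in Y$. Then*
$$\mathbb P\big(\mathfrak F(x,Y,Z)\mid S\big)\le N^{o(1)}\max_{Y'}\prod_{y\in Y'}q(x-y)+N^{-2},$$
*where the maximum is over subsets $Y'\subseteq Y$ with $|Y\setminus Y'|\le J'$.*

*Proof.* Let $D$ consist of the grid points of norm less than $1-5\delta$ that are not in $Z\cup\{x\}$. The conditioning does not affect the law of $X=V\cap D$. With $S_0=S\setminus\{x\}$, we have
$$(V\cup Z)\setminus\{x\}=S_0\cup(Z\setminus\{x\})\cup X.$$

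The set $G=\{u\pm(x-y):u\in S\cup Z,\ y\in Y\}$ has at most $N^{o(1)}$ elements. With $j$ as in the previous proof,
$$\mathbb P(|X\cap G|>j\mid S)\le(|G|\rho)^j\le N^{-3}.$$
Assume that $|X\cap G|\le j$, and put $Z^+=(Z\setminus\{x\})\cup(X\cap G)$. Then $|Z^+|\le j+2$ and $x\notin Z^+$.

If a representation of $x-y$ does not use two points of $X$, then both of its points lie in $S_0\cup Z^+$. We count the $y\in Y$ that have such a representation.

1. Suppose that $x-y=y'-y''$ with $y',y''\in S_0$. Then $x=y+y'-y''$, and $y''\notin\{y,y'\}$ because $x\notin S_0$. If $x=z+z'-z''$ is another such expression, (R3) gives $\{y,y',z''\}=\{z,z',y''\}$ as multisets. Hence $y''=z''$ and $\{y,y'\}=\{z,z'\}$. This allows at most two values of $y$.
2. Suppose that $x-y=u-y'$ with $u\in Z^+$ and $y'\in S_0$. Then $y-y'=x-u\ne0$. By (R3), this allows at most one $y$ for each $u$.
3. Suppose that $x-y=y'-u$ with $u\in Z^+$ and $y'\in S_0$. Then $y+y'=x+u$, which allows at most two values of $y$ for each $u$.
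4. Representations within $Z^+$ allow at most $|Z^+|^2$ values of $y$.

Discard all these $y$. Also discard the at most two $y$ for which $y+y'=2x$ for some $y'\in Y$. The remaining set $Y''$ omits at most $J_1=4+3(j+2)+(j+2)^2$ points of $Y$.

The set $T=x-Y''$ satisfies $T\cap(-T)=\emptyset$, and $\mathfrak F(x,Y,Z)$ implies $T\subseteq\operatorname{diff}(X)$. Apply Lemma 7 to each of the $N^{o(1)}$ possible sets $Y''$, sum the bounds, and use $q_D\le q$. The claim follows with $J'=J+J_1$. ∎

### E. Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Condition on a regular $S$. Let $x\in B(4)$ and $y\in S$ satisfy $\|x-y\|\ge R+\eta$. Then $\|x-y\|^2\ge4-2/\theta+\eta^2$. By (4) and Lemma 6, both $\mu(x-y)$ and $q(x-y)$ are at most $N^{-\theta\eta^2/3}$ for large $n$.

Take $m_0=J'+\lceil6/(\theta\eta^2)\rceil$. By Lemma 8, a given set of $m_0$ such points contains no witness for $x$ with probability at most $N^{-2+o(1)}$. There are $O(N|S|^{m_0})=N^{1+o(1)}$ choices of $x$ and of the set, so a union bound applies. ∎

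*Proof of Lemma 4.* Choose $\gamma<\gamma_1<\gamma_2<\liminf\lambda$ and put $\alpha=\gamma_2^{-1/2}$. For $h\in\mathbb R^d$, let $\tau_y(h)=\alpha\,t(y)e^{\langle h,y\rangle}$. We have
$$\mu(x-y)=\lambda^{-1/2}\,t(y)\,e^{L\langle x,y\rangle-L\|x\|^2/2}.$$
For large $n$, this identity and Lemma 6 give
$$\mu(x-y)\le\tau_y(Lx),\qquad q(x-y)\le e^{-g(\tau_y(Lx))}.$$

Let $g_K=\min\{K,\max\{0,g-g(K)\}\}$. This function is continuous and nonincreasing, vanishes on $[K,\infty)$, and increases to $g$ as $K\to\infty$. Put
$$\Sigma(h)=\sum_{y\in Y_K}g_K(\tau_y(h)).$$
For regular $S$, apply Lemma 8 to $Y=\{y\in Y_K:\tau_y(Lx)<K\}$. This gives
$$\mathbb P\big(\mathfrak F(x,Y_K,Z)\mid S\big)\le N^{o(1)}e^{J'K-\Sigma(Lx)}+N^{-2}.$$
Since $N^{-2}=s^{-3+o(1)}$, it suffices to find $K$ such that $\inf_h\Sigma(h)\ge\gamma_1L$ w.h.p.

*Large $h$.* Take $\beta$ from Lemma 2(ii) with $\eta=1/2$. W.h.p., for every $h$, at least $\beta L$ points $y\in Y_2$ satisfy $\langle h,y\rangle\le-\|h\|/2$. Choose $h_0$ with $\beta g(2\alpha e^{-h_0/2})>\gamma_1$. The same inequality holds for $g_K$ when $K$ is large. For such $K$, we get $\Sigma(h)\ge\gamma_1L$ whenever $\|h\|\ge h_0$.

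*Bounded $h$.* Define
$$\Psi_K(h)=\frac1{\zeta(3)}\int_{\mathbb S^{d-1}}\int_{1/K}^Kg_K\big(\alpha te^{\langle h,\xi\rangle}\big)\,t\,dt\,d\sigma(\xi).$$
By monotone convergence, (8) and Jensen's inequality, as $K\to\infty$,
$$\Psi_K(h)\uparrow\alpha^{-2}\int e^{-2\langle h,\xi\rangle}\,d\sigma(\xi)\ge\gamma_2.$$
The open sets $\{\Psi_K>\gamma_1\}$ therefore increase and cover the compact ball $B(h_0)$. Fix $K$ large enough for the previous case and such that $\min_{B(h_0)}\Psi_K>\gamma_1$.

The function $g_K(\alpha te^{\langle h,y\rangle})$ is uniformly continuous in $(h,t,y)\in B(h_0)\times[1/K,K]\times B(2)$. Also, $|Y_K|=O(L)$ w.h.p., and $\|y\|=1+o(1)$ on $Y_K$. Applying Lemma 2(i) on arbitrarily fine finite nets of $B(h_0)$ shows that
$$\sup_{h\in B(h_0)}|\Sigma(h)/L-\Psi_K(h)|\to0$$
in probability. This proves the required bound. ∎

### F. Proofs of the recovery statements

We prove Theorem 1(a), the first half of Theorem 2, and Theorem 3(a). We work on the high probability events of Lemmas 1–4, each used with finitely many fixed parameters.

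*Step 1: the first intersection.* By (R1) and (R2), the two groups of seeds lie within $o(1)$ of $(1,0,\dots,0)$ and of its negative. So for each $x\in B(4)$, all $m$ seeds in one of the groups are at distance at least $\sqrt{1+\|x\|^2}-o(1)$ from $x$. Note also that $U^1\subseteq B(4)$.

Suppose that $\theta<2/3$, so that $R<1$. Apply Lemma 3 with $\eta=(1-R)/2$. If $m\ge m_0$, every grid point of $B(4)$ has a witness among the seeds. Thus $U^1=V$. It follows that $A\subseteq V$ and $U^2=V$, and that every point of $V$ is certified. Hence $\widehat V=\overline V=V$, which finishes this case.

From now on, let $\theta\ge2/3$ and $m=\lceil\ln^2n\rceil$. Since $1\le R<\sqrt2$, we can fix $r$ with $\sqrt{R^2-1}<r<1$. Lemma 3 gives $U^1\setminus V\subseteq B(r)$. By Lemma 2(iii), $U^1$ and $V$ have the same bounding box, and $c=o(1)$.

Every seed is farther from $c$ than every point of $B(r)$. So $A^\circ$ consists of $m$ points of $V$ farthest from $c$. For any fixed $K$, we therefore have w.h.p.
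$$Y_K\subseteq A\subseteq V.$$
In particular, (2) holds, and $U^2\subseteq B(1+\delta)$.

*Step 2: points away from the center.* Fix $\eta>0$. By Lemma 2(ii), each $x\in B(4)$ has at least $m_0(\theta,\eta)$ anchors $y\in Y_2$ with $\|x-y\|\ge\|x\|+1-\eta$. If $\|x\|\ge R-1+2\eta$, Lemma 3 shows that one of them is a witness. Hence
$$U^2\setminus V\subseteq B(R-1+2\eta).\tag{10}$$

If $x\in V$ and $\|x\|>R-1+4\eta$, this witness satisfies $\|x-y\|>R+3\eta$. By (10), a difference within $U^2$ that uses a point outside $V$ has length at most $R+2\eta+\delta$. So $y$ certifies $x$, and
$$V\setminus B(R-1+4\eta)\subseteq\widehat V.\tag{11}$$
Since $\eta$ is arbitrary, this proves Theorem 3(a).

*Step 3: the center.* The remaining case of Theorem 1(a) has $\theta=2/3$, $R=1$ and $\liminf\lambda>1$. Take $\gamma$ and $K$ as in Lemma 4, and fix $0<\eta<(\gamma-1)/14$. By (11), only the points of $V\cap B(4\eta)$ remain to be certified. Condition on a regular $S$ satisfying the conclusion of Lemma 4.

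The event $\mathfrak F(x,Y_K,\emptyset)$ does not depend on whether $x\in V$. Since $\sum_xp(x)\le s$, the expected number of $x\in V\cap B(4\eta)$ with no witness in $Y_K$ is at most $s^{1-\gamma}=o(1)$.

Suppose that $x\in V\cap B(4\eta)$ has a witness $y\in Y_K$ but is not certified. Then $x-y=\pm(z-u)$ for some $z,u\in U^2\setminus\{x\}$ with $z\notin V$. By (10), $\|z\|\le2\eta$, so
$$\|u\|\ge\|y\|-6\eta\ge1-7\eta>1/2.$$
Using (10) again, we get $u\in V$. Moreover, $z-Y_K\subseteq W$ because $z\in U^2$. Consequently the three events
$$x\in V,\qquad u\in V,\qquad\mathfrak F(z,Y_K,\{x,u\})\tag{12}$$
all occur.

A choice of $x$, $u$, $y$ and the sign determines $z$. For each such choice, the events in (12) are independent given $S$, because the last one does not depend on whether $x$ or $u$ lies in $V$. By (5),
$$\sum_{\|u\|\ge1-7\eta}\mathbb P(u\in V\mid S)\le s^{14\eta+o(1)}.$$
So the probability that (12) occurs for some choice with $\|z\|\le2\eta$ is at most
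$$s\cdot s^{14\eta+o(1)}\cdot2|S|\cdot s^{-\gamma}=o(1).$$
Thus $\widehat V=V$ w.h.p. The running times follow from (3), since $\log k=\Theta(\log n)$ w.h.p. This proves Theorem 1(a).

For the first half of Theorem 2, we have $\liminf\lambda>3/2$, so we may take $\gamma>3/2$. By Lemma 4, the expected number of grid points $x\in B(2\eta)$ with no witness in $Y_K$ is $O(Ns^{-\gamma})=o(1)$. Together with (10), this gives $V\subseteq\overline V\subseteq U^2=V$. ∎

### G. Proof of Lemma 5

In both parts, $\theta\ge2/3$ and $\lambda$ is bounded. Put $C=\mathbb Z_n^d\cap B(L^{-2})$ and $X=V\cap D_0$. Let $C_0=C\cap V$ in part (a), and $C_0=C\setminus V$ in part (b). Since $C$ and $D_0$ are disjoint, it suffices to find $x\in C_0$ with
$$x-V\subseteq\operatorname{diff}(X).$$

Fix $\gamma>\limsup\lambda$, with $\gamma<1$ in part (a) and $\gamma<1/\theta$ in part (b). The latter choice is possible because $\lambda\to0$ when $\theta>2/3$. By Chebyshev's inequality, w.h.p. $|C_0|=s^{1-o(1)}$ in part (a) and $|C_0|=N^{1-o(1)}$ in part (b). In both parts, for some constant $b>0$,
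$$|C_0|s^{-\gamma}\ge N^b,\qquad s^{-\gamma}\ge N^{-1}.\tag{13}$$

*Step 1: short differences.* If $\mu(w)\ge L^2$, then $\|w\|\le R+o(1)\le3/2$. By Lemma 6, each such nonzero grid vector is missing from $\operatorname{diff}(X)$ with probability at most $e^{-L^2/2}$. So w.h.p. all of these $O(N)$ vectors lie in $\operatorname{diff}(X)$, and so does $0$.

For $x\in C$ and $v\in B(2)$, we have $\mu(x-v)=(1+O(1/L))\mu(v)$. In view of (R1), it remains to find $x\in C_0$ with $T_x\subseteq\operatorname{diff}(X)$, where
$$T_x=x-Y,\qquad Y=\{y\in V\cap B(1+\delta):\mu(y)\le2L^2\}.$$
By (6), $Y\subseteq S$, and every possible point $y$ of $Y$ has $\|y\|=1+o(1)$ and $\mu(y)\ge N^{-o(1)}$.

*Step 2: long differences.* For a small fixed $\eta>0$, put
$$\Sigma=\sum_{y\in Y}g\big((1-\eta)\mu(y)\big).$$
For large $n$ and $u\in P_n(y)$, the summand is at most $g((1-2\eta)t(u)/\sqrt\lambda)$. By (7), (8) and independence,
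$$\mathbb E\Sigma\le(1+o(1))(1-2\eta)^{-2}\lambda L,\qquad\operatorname{Var}\Sigma=O(L).$$
If $\eta$ is small enough, then $\Sigma\le\gamma L$ w.h.p.

Condition on $V\setminus D_0$, and assume that this bound, (13) and (R1) hold. The conditioning fixes $C_0$ and $Y$ and does not affect $X$. By Lemma 6, for $x\in C$ and $y\in Y$,
$$q_{D_0}(x-y)\ge e^{-g((1-\eta)\mu(y))}\ge N^{-o(1)}.\tag{14}$$
Therefore
$$Q_x:=\prod_{w\in T_x}q_{D_0}(w)\ge e^{-\Sigma}\ge s^{-\gamma}.$$

*Step 3: second moment.* At most $|Y|^2$ points $x$ have $T_x\cap(-T_x)\ne\emptyset$. For each $x$, at most $2|Y|^2$ other points $x'$ have $T_x\cap(\pm T_{x'})\ne\emptyset$. A greedy choice gives a set $C_1\subseteq C_0$ of size at least $|C_0|N^{-o(1)}$ in which neither coincidence occurs. By (13),
$$M:=\sum_{x\in C_1}Q_x\to\infty.$$

For distinct $x,x'\in C_1$, apply Lemma 7 to $T_x$ and to $T_x\cup T_{x'}$. Its hypotheses hold, since $|Y|\le N^{o(1)}$ and $\mu\le3L^2$ on these sets. By (14), omitting $J$ factors changes a product by a factor of at most $N^{o(1)}$, while $\rho N^{o(1)}\to0$. Also, $N^{-3}=o(Q_xQ_{x'})$ by (13). Hence, uniformly,
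$$\mathbb P\big(T_x\subseteq\operatorname{diff}(X)\big)=(1+o(1))Q_x,$$
$$\mathbb P\big(T_x\cup T_{x'}\subseteq\operatorname{diff}(X)\big)=(1+o(1))Q_xQ_{x'}.$$
The number of $x\in C_1$ with $T_x\subseteq\operatorname{diff}(X)$ thus has mean $(1+o(1))M$ and second moment at most $(1+o(1))(M+M^2)$. By Chebyshev's inequality, it is positive w.h.p. ∎

### H. Proofs of the impossibility statements

*Proof of Theorem 1(b).* Call a nonempty finite set $F\subseteq\mathbb Z_n^d$ *redundant* if $\operatorname{diff}(F\setminus\{x\})=\operatorname{diff}(F)$ for some $x\in F$. The hypothesis gives $\limsup\lambda<1$. By Lemma 5(a), $V$ is redundant w.h.p.

Fix a redundant set $F$ and a corresponding point $x$. For each map $\Theta(u)=\pm u+a$ with $a\in\mathbb Z_n^d$, independence gives
$$\mathbb P(V=\Theta F)\le\frac\rho{1-\rho}\,\mathbb P\big(V=\Theta(F\setminus\{x\})\big).$$
A nonempty finite set is preserved by at most two such maps. Summing over $\Theta$, we obtain
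$$\mathbb P(V\sim F)\le\frac{2\rho}{1-\rho}\,\mathbb P\big(V\sim F\setminus\{x\}\big)\le\frac{2\rho}{1-\rho}\,\mathbb P\big(W=\operatorname{diff}(F)\big).$$

A deterministic estimator selects at most one equivalence class for each value of $W$. Summing over these values shows that
$$\mathbb P(\text{the estimator succeeds and $V$ is redundant})\le\frac{2\rho}{1-\rho}.$$
Its success probability is therefore $o(1)$, uniformly over estimators. For a randomized estimator, condition on its internal randomness. ∎

*Proof of the second half of Theorem 2.* Here $\limsup\lambda<3/2$. The point given by Lemma 5(b) lies in $\overline V\setminus V$. ∎

*Proof of Theorem 3(b).* We have $r_\theta=R-1$. Let $D$ be the set of grid points outside $B(R-1-\eta)$. By (R1), a difference within $V$ or $V'$ that uses a point outside $D$ has length at most $R-\eta+\delta\le R-\eta/2$. It therefore suffices to show that, w.h.p., $\operatorname{diff}(V\cap D)$ contains every grid vector $w$ with $0<\|w\|\le R-\eta/2$.

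Put $r=R/2-\eta/4$. Since $R<2$, we have $r>R-1-\eta$. Since $d\ge2$ and $\|w\|\le2r$, there is $u_0\in\mathbb R^d$ with $\|u_0\|=\|u_0+w\|=r$.

There are $N^{1-o(1)}$ grid points $u$ within distance $1/L$ of $u_0$. Each satisfies $u,u+w\in D$ and
$$p(u)p(u+w)=N^{2\theta(1-r^2)-2+o(1)}.$$
Hence $\nu_D(w)\ge N^{2\theta(1-r^2)-1+o(1)}$. The exponent has a positive limit, because $r<R/2$ and $2\theta(1-R^2/4)=1$. Lemma 6 and a union bound over the $O(N)$ vectors $w$ complete the proof. ∎
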